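# Window Causal Graphs Are Learnable from One Trajectory If and Only If the Feedback Lags Are Sum-Free

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when causal stationarity, the time invariance of causal mechanisms, is enough to learn a window causal graph from one long trajectory. We answer this for linear Gaussian time series with multiple time lags, no contemporaneous links and unrestricted coefficients. If no lag allowed inside a feedback loop is the sum of two such lags, one trajectory always suffices. Otherwise, consistent discovery on $d$ sub-series takes $\Theta(d)$ independent trajectories. With $o(d)$ trajectories, however long, there are random systems on which every method is essentially guessing the edges between almost a quarter of all ordered pairs of sub-series. This holds even if the noise distribution and the initial values are known.

## 1 Introduction

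A time series usually offers one observation of each variable at each instant. Causal discovery compensates by assuming causal stationarity [Runge, 2018], so that repetition over time can replace repetition of the experiment. Constraint-based methods are then analyzed with a conditional independence (CI) oracle. In this way, [Xia *et al.*, 2025] propose CDiT, which searches for a window causal graph with multiple time lags using quadratically many CI tests.

An oracle analysis leaves a prior question open: does one trajectory contain the answers? Invariant mechanisms need not produce a stationary distribution. For example, the simulation equation of [Xia *et al.*, 2025, Sec. 6.1], read literally, gives all sub-series a common self-coefficient between 1 and 3. Common explosive roots are known to make least squares inconsistent [Nielsen, 2008; Phillips and Magdalinos, 2013]. That is a failure of one estimator, and it does not tell us what other methods can do.

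We show that the answer depends on the additive structure of the time lags. Lags $\{1,3\}$ or $\{2,3\}$ can be handled with one trajectory in every dimension. Lags $\{1,2\}$ cannot, already for six sub-series.

The **main result** determines, up to constants depending on the lags, how many trajectories are needed: one if the feedback lags form a sum-free set, and $\Theta(d)$ otherwise (Theorem 1). Its **two new ingredients** are 1) a finiteness theorem for spectral factorizations, with a selection rule that finds the true factor, and 2) a family of systems in which a trajectory of any length carries no more information than a fixed number of matrix-vector products.

## 2 Preliminaries

Fix a finite nonempty set $L$ of positive integers, and let $\tau=\max L$.

**Definition 1.** *(System). A system with $d$ sub-series and lags in $L$ is the model*

$$X_t=\sum_{\ell\in L}A_\ell X_{t-\ell}+\epsilon_t,\qquad t\ge1, \tag{1}$$

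*where $A_\ell\in\mathbb R^{d\times d}$, the $\epsilon_t$ are independent $N(0,\Sigma)$, and $\Sigma$ is diagonal and positive definite.*

**Definition 2.** *(Graphs and feedback). The window causal graph has the edge $X^p_{t-\ell}\to X^q_t$ when $A_\ell[q,p]\ne0$. The summary graph has $X^p\to X^q$ when this holds for some $\ell$. An edge, possibly a self-edge, is a feedback edge if both ends lie in one strongly connected component of the summary graph that has at least two sub-series.*

For $F\subseteq L$, let $\mathcal C_d(L,F)$ be the class of systems whose feedback edges have lags in $F$. Thus $F=L$ imposes no restriction, and $F=\emptyset$ means that the summary graph is acyclic apart from self-loops.

**Definition 3.** *(Consistency). A method receives $N$ independent trajectories $X_1,\dots,X_T$ of one system. It is consistent on a class if, for every system in the class, it returns the window causal graph with probability tending to 1 as $T\to\infty$. We write $N_d(L,F)$ for the least $N$ that admits a consistent method on $\mathcal C_d(L,F)$.*

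**Identifiability is not the issue.** Distinct systems have distinct distributions, since (1) gives the conditional law of $X_t$ given its past. The difficulty is that a few trajectories may fail to reveal this distribution.

## 3 Related Works

Constraint-based methods for time series include PCMCI [Runge *et al.*, 2019], SyPI [Mastakouri *et al.*, 2021] and CDiT. Their guarantees presuppose correct CI decisions. Statistical guarantees for such decisions typically require weak dependence [Shi and Shah, 2026].

Least squares is consistent for all scalar autoregressions [Lai and Wei, 1983]. Multivariate guarantees cover non-explosive systems [Simchowitz *et al.*, 2018] and *regular* systems, whose explosive eigenvalues have geometric multiplicity one [Faradonbeh *et al.*, 2018; Sarkar and Rakhlin, 2019]. For a common explosive root, [Phillips and Magdalinos, 2013] restore consistency with instruments from the future. [Tu *et al.*, 2024] show that order $d$ trajectories remove the need for stability. To our knowledge, these works neither rule out all methods for a model with known noise nor connect learnability with the arithmetic of the lags.

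We use two classical ideas. Conditioning on both past and future gives exact tests for autoregressions [Ogawara, 1951; Dufour and Torrès, 2000], as in the coding method of [Besag, 1974]. Lemma 1 adapts this device. The multiplicity of spectral factors and its relation to Riccati equations are also well known [Willems, 1971; Lippi and Reichlin, 1994]. From that theory come the all-pass argument in Lemma 3 and the step of inverting a difference of solutions in Lemma 4.

## 4 Method

**Terminology and notation:**

T1. A set $F$ is **sum-free** if $a+b\notin F$ for all $a,b\in F$, including $a=b$.

T2. We identify a system with the matrix polynomial
$$B(z)=\Sigma^{-1/2}\Big(I-\sum_\ell A_\ell z^\ell\Big)=\sum_{j=0}^\tau B_jz^j.$$
It acts on sequences by $(Bx)_t=\sum_jB_jx_{t-j}$. The vectors $(BX)_t$, $t\ge1$, are independent standard Gaussians.

T3. The **symbol** of $B$ is $K(z)=B(1/z)^\top B(z)=\sum_{|j|\le\tau}K_jz^j$. For $\ell\in L$,

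$$K_\ell=-\Sigma^{-1}A_\ell+\sum_{i\in L:\ i+\ell\in L}A_i^\top\Sigma^{-1}A_{i+\ell}. \tag{2}$$

T4. A sequence on $\mathbb Z$ is **explosive** if it is a finite sum of terms $v\,t^j\lambda^t$ with $v\in\mathbb C^d$ and $|\lambda|>1$. We write $E(B)$ for the space of real explosive solutions of $Bx=0$.

T5. $\nu(B)$ is the number of eigenvalues of modulus greater than 1, with multiplicity, of the companion matrix of (1).

**General assumptions:**

A1. The data follow (1), with $A_\ell$ and $\Sigma$ unknown.

A2. The initial values $X_{1-\tau},\dots,X_0$ are arbitrary unknown constants, shared by all trajectories.

We assume neither stability, regularity nor faithfulness.

**Theorem 1.** *Let $F\subseteq L$.*

*(i) If $F$ is sum-free, then $N_d(L,F)=1$ for every $d$.*

*(ii) If $a,b,a+b\in F$, then*
$$\frac{d-1}{2(a+b)}\le N_d(L,F)\le d|L|+3.$$

For part (i), we show that a trajectory determines the symbol, that the symbol leaves finitely many candidates, and that the explosive part of the trajectory selects among them.

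For the first step, cut the trajectory into $n=\lfloor T/(2\tau+1)\rfloor$ consecutive blocks of length $2\tau+1$, with centers $t_i$. For each $q$, regress $X^q_{t_i}$ on the other $r=d(2\tau+1)-1$ variables of its block, using one row per block. Let $\hat K_0[q,q]$ be $n-r$ divided by the residual sum of squares. For $(p,j)\ne(q,0)$, let $\hat K_j[q,p]$ be $-\hat K_0[q,q]$ times the fitted coefficient of $X^p_{t_i-j}$.

**Lemma 1.** *For every system, almost surely $\hat K_j-K_j=O(\sqrt{\log T/T})$ for all $j$. If $n>r$ and $K_j[q,p]=0$, the usual $t$-statistic of that coefficient has exactly Student's distribution with $n-r$ degrees of freedom.*

*Proof.* The density of the trajectory is proportional to $\exp(-\frac12\sum_{t\le T}\|(BX)_t\|^2)$. Its exponent does not couple times more than $\tau$ apart. Given all other variables, the $X^q_{t_i}$ are therefore independent Gaussians, with variance $1/K_0[q,q]$ and means
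$$-\sum_{(p,j)\ne(q,0)}\frac{K_j[q,p]}{K_0[q,q]}X^p_{t_i-j}.$$
This is a Gaussian regression with a fixed design, which has full rank almost surely. The claim about the $t$-statistic follows. Moreover, $K_0[q,q]$ times the residual sum of squares is $\chi^2_{n-r}$. The error of coefficient $(p,j)$ is conditionally $N(0,1/(K_0[q,q]\delta^2))$, where $\delta$ is the distance of its column from the span of the other columns.

To bound $\delta$, condition instead on all variables outside that column. Its entries are then independent Gaussians with variances at least $1/K_0[p,p]$. So the column is the sum of an $N(0,I/K_0[p,p])$ vector and an independent vector. A noncentral chi-square variable stochastically dominates a central one, so $K_0[p,p]\delta^2$ dominates $\chi^2_{n-r+1}$.

Gaussian and chi-square tail bounds now give the stated rate with probability $1-O(T^{-2})$. The Borel–Cantelli lemma completes the proof. □

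Next we separate the explosive part of the trajectory.

**Lemma 2.** *We have $\dim E(B)=\nu(B)$. Moreover, $X_t=X^*_t+X^\circ_t$, where $X^*$ is a nondegenerate Gaussian element of $E(B)$ and $X^\circ_t$ almost surely grows at most polynomially.*

*Proof.* Write (1) as $s_t=\Phi s_{t-1}+\Psi\epsilon_t$, where $s_t=(X_t,\dots,X_{t-\tau+1})$ and $\Psi=(I,0,\dots,0)^\top$. Let $\Pi$ be the spectral projection of $\Phi$ for the eigenvalues of modulus greater than 1. The matrix $\Phi$ is invertible on the range $\mathcal U$ of $\Pi$.

The map $\zeta\mapsto(\Psi^\top\Phi^t\zeta)_{t\in\mathbb Z}$ is an injection from $\mathcal U$ into $E(B)$. It is onto, because the state vector of an explosive solution is annihilated by a polynomial in $\Phi$ whose roots lie outside the unit circle. Let $X^*$ be the image of
$$\zeta=\Pi s_0+\sum_{j\ge1}\Phi^{-j}\Pi\Psi\epsilon_j.$$
The columns of the matrices $\Phi^{-j}\Pi\Psi$ span a subspace invariant under $\Phi^{-1}$, hence under $\Phi$. It thus contains the columns of $\Pi\Phi^j\Psi$ for all $j\ge0$. The columns of the $\Phi^j\Psi$ span the whole state space, so this subspace is $\mathcal U$, and $\zeta$ is nondegenerate.

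Finally,
$$s_t-\Phi^t\zeta=(I-\Pi)s_t-\sum_{j>t}\Phi^{t-j}\Pi\Psi\epsilon_j$$
has polynomially bounded second moments. Markov's inequality and Borel–Cantelli give the growth bound. □

Among systems with the true symbol that accommodate all of $E(B)$, the true system is the least explosive.

**Lemma 3.** *Suppose that systems $B,B'$ have the same symbol and $E(B)\subseteq E(B')$. Then $\Sigma'\succeq\Sigma$, and either $B'=B$ or $\nu(B')>\nu(B)$.*

*Proof.* The rational matrix $U=B'B^{-1}$ is unitary at all but finitely many points of the unit circle. It is bounded there, so it has no pole on the circle.

Take a Smith form $B=V_1\operatorname{diag}(f_1,\dots,f_d)V_2$, where $V_1,V_2$ and their inverses are polynomial. Suppose that $f_i$ has a zero of order $\mu$ in the open unit disc. Since $B(0)$ is invertible, this zero is $1/\lambda$ for some $|\lambda|>1$. For $j<\mu$, the sequence $V_2^{-1}(t^j\lambda^te_i)$ is explosive and is annihilated by $B$. Its real and imaginary parts lie in $E(B)$, so $B'$ annihilates it too. Hence column $i$ of $B'V_2^{-1}$ vanishes to order at least $\mu$ at $1/\lambda$. It follows that
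$$U=B'V_2^{-1}\operatorname{diag}(f_1,\dots,f_d)^{-1}V_1^{-1}$$
is holomorphic on the closed disc.

Thus $U(0)=\Sigma'^{-1/2}\Sigma^{1/2}$ is the average of the unitary boundary values of $U$. Its norm is at most 1, which gives $\Sigma'\succeq\Sigma$.

If $\nu(B')\le\nu(B)$, then $E(B')=E(B)$ by Lemma 2. Exchanging the two systems gives $\Sigma'=\Sigma$, so $U(0)=I$. Unitary matrices can average to $I$ only if they equal $I$ almost everywhere. Therefore $B'=B$. □

The next lemma is where the arithmetic of the lags enters.

**Lemma 4.** *If $F$ is sum-free, only finitely many systems in $\mathcal C_d(L,F)$ have a given symbol.*

*Proof.* Ordering the strongly connected components makes a system block lower triangular. There are finitely many ordered partitions of the sub-series, so we may fix one.

Let $B,B'$ have this partition and the same symbol. Then $U=B'B^{-1}$ is block triangular and unitary on the circle, so it is block diagonal. Consequently, corresponding diagonal blocks $B_{ii}$ and $B'_{ii}$ have the same symbol, and
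$$B'=\operatorname{diag}(B'_{ii}B_{ii}^{-1})\,B.$$
It suffices to show that each diagonal block has finitely many possibilities.

*Case 1: the block has one sub-series.* It is a real polynomial $f$ of degree at most $\tau$, with $f(0)>0$ and $f(z)f(1/z)$ prescribed. Its zeros lie in a fixed finite set. They determine $f$, together with the prescribed product.

*Case 2: all lags in the block lie in $F$.* We use the notation of T2 and T3 for the block, and put $D=\Sigma^{-1}$. Since $F$ is sum-free, Eq. (2) gives $DA_\ell=-K_\ell$ for $\ell\in F$. So the block is determined by $D$ and its symbol. The matrix $M=\sum_\ell DA_\ell$ depends only on the symbol, and so does
$$K(1)+M+M^\top=D+M^\top D^{-1}M.$$

Fix one possible value $D_0$. Let $D\ne D_0$ be another, and let $S$ be the set of diagonal positions where they differ. Then $D-D_0=M^\top(D_0^{-1}-D^{-1})M$. Both differences are supported on $S$, so this identity remains true when all three matrices are restricted to $S\times S$. We make this restriction. The left side is now invertible, so $M$ is invertible. Inverting the identity shows that $\Lambda=(D-D_0)^{-1}$ satisfies

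$$M\Lambda M^\top=D_0^2\Lambda+D_0. \tag{3}$$

Consider any real diagonal solution $\Lambda$ of (3). By Sylvester's law of inertia, $\Lambda$ and $D_0^2\Lambda+D_0$ have equally many positive diagonal entries. Every nonnegative diagonal entry of $\Lambda$ gives a positive entry of $D_0^2\Lambda+D_0$. Hence $\Lambda$ has no zero on its diagonal.

But (3) is affine in $\Lambda$. If it had two distinct diagonal solutions, the line through them would contain a solution with a zero on its diagonal. So each $S$ yields at most one $D$. □

## 5 Algorithm

Alg. 1 combines these results. It keeps the systems that agree with the data and prefers those with few explosive roots. With $e(B)$ the number of nonzero entries of the matrices $A_\ell$, its score is
$$J(B)=\operatorname{tr}\Sigma+(d^2\tau+1)\,\nu(B)+e(B).$$

**Algorithm 1** Least explosive fit

**Input:** One trajectory $X_1,\dots,X_T$; lag sets $F\subseteq L$.
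**Output:** A window causal graph.

1. Compute $\hat K$ as in Lemma 1.
2. Call $B'\in\mathcal C_d(L,F)$ *feasible* if the coefficients of its symbol are entrywise within $T^{-1/4}$ of $\hat K$, and $\sum_{t=\tau+1}^T\|(B'X)_t\|^2\le T^2$.
3. Choose a feasible $\hat B_T$ whose score is within $1/2$ of the infimum over feasible systems.
4. Return the graph of $\hat B_T$, or the empty graph if nothing is feasible.

These conditions are semialgebraic, so the choice in Line 3 can be made measurably.

**Lemma 5.** *Let $F$ be sum-free and $B\in\mathcal C_d(L,F)$. Almost surely $\hat B_T\to B$, and Alg. 1 returns the true graph for all sufficiently large $T$.*

*Proof.* By Lemma 1 and the law of large numbers, $B$ is eventually feasible. From then on,

$$J(\hat B_T)\le J(B)+1/2. \tag{4}$$

The identity $\operatorname{tr}K_0=\sum_j\|B_j\|_F^2$, applied to $\hat B_T$, shows that $\hat B_T$ is bounded. In particular, its noise variances stay away from zero. By (4), they are also bounded above. The class is closed under edge deletion, so every subsequence has a further subsequence converging to some $B'\in\mathcal C_d(L,F)$. This limit has the true symbol.

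We claim that $B'X^*=0$. By feasibility and Lemma 2, the sequence $\hat B_TX^*=\hat B_TX-\hat B_TX^\circ$ is bounded on $[\tau+1,T]$ by a polynomial in $T$. Each of its coordinates satisfies a fixed scalar recurrence, whose characteristic roots are the explosive eigenvalues of $B$. Run backward, this recurrence is exponentially stable. Hence $(\hat B_TX^*)_t\to0$ for each fixed $t$, which proves the claim.

By Lemma 4, $B'$ belongs to a finite nonrandom set. Each member $B''$ of that set with $E(B)\not\subseteq E(B'')$ determines a proper subspace $E(B)\cap E(B'')$ of $E(B)$. By Lemma 2, $X^*$ almost surely avoids all these subspaces. Therefore $E(B)\subseteq E(B')$.

If $B'\ne B$, Lemma 3 and $e(B)\le d^2\tau$ give $J(B')\ge J(B)+1$. This contradicts (4), because $\nu$ and $e$, and hence $J$, are lower semicontinuous. So $\hat B_T\to B$.

Eventually $\hat B_T$ has every true edge, $\nu(\hat B_T)\ge\nu(B)$, and the traces of the noise covariances differ by less than $1/2$. Then (4) excludes any extra edge. □

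This proves Theorem 1(i). The upper bound in part (ii) is a standard regression across trajectories, in the spirit of [Tu *et al.*, 2024].

**Lemma 6.** *For all $F\subseteq L$, we have $N_d(L,F)\le d|L|+3$.*

*Proof.* Take orthonormal linear combinations of the trajectories whose weights sum to zero. This gives $d|L|+2$ independent trajectories with zero initial values. For each $t>\tau$, regress $X_t$ on $(X_{t-\ell})_{\ell\in L}$ across them.

The regressors have covariance $\Gamma_t\succeq\Gamma_{\tau+1}\succ0$, since $\Gamma_{\tau+1}$ is the contribution of the last $\tau$ noise vectors. The estimation errors are martingale differences in $t$. By the formula for the inverse Wishart mean, their expected squared Frobenius norms are $\operatorname{tr}\Sigma\cdot\operatorname{tr}\Gamma_t^{-1}$, which is bounded. The average of the estimates therefore has mean squared error $O(1/T)$. Thresholding it at $T^{-1/4}$ is consistent. □

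**Discussion.** We make no efficiency claim for Line 3 of Alg. 1. When $L$ itself is sum-free, that search is unnecessary. Eq. (2) becomes $K_\ell=-\Sigma^{-1}A_\ell$, so thresholding $\hat K_\ell$ recovers the graph. Each of the $d^2|L|$ possible edges then also has an exact partial correlation test, by Lemma 1. This matches the quadratic test count of CDiT, but the tests condition on the future as well as the past.

## 6 Performance Evaluation

We now bound the performance of every possible method when the feedback lags are not sum-free.

**Theorem 2.** *Let $a,b,N,h$ be positive integers, let $d=2(h+N(a+b))$, and let $\eta>0$. There are $\gamma>0$ and disjoint sets $I_1,I_2$ of $h$ sub-series with the following property. For every $c>0$ and $W\in\{0,1\}^{h\times h}$, there is a distribution $\pi_W$ on systems with lags in $\{a,b,a+b\}$, $\Sigma=I$ and zero initial values, such that:*

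*1) The $I_2\times I_1$ blocks of $A_a$ and $A_b$ equal $c\gamma W$, or $2c\gamma W$ if $a=b$. The same block of $A_{a+b}$ is zero.*

*2) For every $T$, the law of $N$ length-$T$ trajectories of one system drawn from $\pi_W$ is within total variation distance $\eta$ of a law that does not depend on $W$.*

### 6.1 Proof of the Lower Bound

Let $R$ be a symmetric orthogonal $d\times d$ matrix, and put $P_\pm=(I\pm R)/2$. With zero initial values and $\Sigma=I$, consider

$$X_t=cR(X_{t-a}+X_{t-b})+X_{t-a-b}+\epsilon_t. \tag{5}$$

Let $k=N(a+b)$, and let $G$ be a $d\times k$ standard Gaussian matrix.

**Lemma 7.** *For every $T$, one can generate $N$ independent trajectories of (5) from $(P_+G,P_-G)$ by a randomized procedure that does not depend on $R$.*

*Proof.* It suffices to treat $N=1$ and $T\ge a+b$. Put $u_t=X_t^\top RX_{t-a}$ and $v_t=X_t^\top RX_{t-b}$. Since $R$ is symmetric and orthogonal,
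$$\|\epsilon_t\|^2=\|X_t-X_{t-a-b}\|^2+c^2\|X_{t-a}+X_{t-b}\|^2-2c\,(u_t-u_{t-b}+v_t-v_{t-a}).$$
The last term telescopes when summed over $t$. So the density of the trajectory is a function free of $R$ times $\exp(c\,Q_R)$, where

$$Q_R=\sum_{T-b<t\le T}u_t+\sum_{T-a<t\le T}v_t. \tag{6}$$

This expression involves only $X_{\rm end}=(X_{T-a-b+1},\dots,X_T)$. Hence the conditional law of the trajectory given $X_{\rm end}$ does not depend on $R$.

In an orthonormal eigenbasis of $R$, Eq. (5) splits into independent scalar processes. The law of each depends on $R$ only through its eigenvalue $\pm1$. Let $C_\pm$ be the symmetric square roots of the covariance matrices of their last $a+b$ values. Then $X_{\rm end}$ has the law of $P_+GC_++P_-GC_-$. Form this matrix, and sample the earlier values from their conditional law. □

The data therefore reveal at most $k$ products of $R$ with random vectors. We next hide a large block of $R$ from these products.

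Put $m=h+k$, so that $d=2m$. For an $m\times m$ matrix $Z$ with $\|Z\|<1$, the dilation [Halmos, 1950]
$$R(Z)=\begin{pmatrix}(I-Z^\top Z)^{1/2}&Z^\top\\ Z&-(I-ZZ^\top)^{1/2}\end{pmatrix}$$
is symmetric and orthogonal, with trace zero.

Let $\mathcal B$ be the space of $m\times m$ matrices that vanish on the lower right $h\times h$ block. Let $\bar W$ equal $W$ on that block and zero elsewhere. Draw $\beta$ uniformly from the Euclidean ball of radius $\rho$ in $\mathcal B$. For small $\gamma$, let $\pi_W$ be the distribution of system (5) with
$$R=R\big(\gamma(\beta+\bar W)\big).$$

**Lemma 8.** *There are $\rho,\gamma>0$, depending only on $h,k,\eta$, such that for every $W\in\{0,1\}^{h\times h}$, the law of $(P_+G,P_-G)$ is within total variation distance $\eta$ of a law that does not depend on $W$.*

*Proof.* Put $Y=Z\big(I+(I-Z^\top Z)^{1/2}\big)^{-1}$. Multiplication shows that $R(Z)$ fixes every vector $(x,Yx)$. Its trace is zero, so its eigenspaces for $+1$ and $-1$ are $\{(x,Yx)\}$ and $\{(-Y^\top y,y)\}$. Thus
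$$P_+G=\begin{pmatrix}H_1\\ YH_1\end{pmatrix},\qquad P_-G=\begin{pmatrix}-Y^\top H_2\\ H_2\end{pmatrix}.$$
Given $Z$, the columns of $H_1$ and $H_2$ are independent centered Gaussians, with covariances $(I+Y^\top Y)^{-1}$ and $(I+YY^\top)^{-1}$ respectively.

Write $H=(H_1,H_2)$ and
$$\mathcal N_H=\{V\in\mathbb R^{m\times m}:VH_1=0,\ V^\top H_2=0\}.$$
Almost surely the top $k\times k$ block of each $H_i$ is invertible. Then $\ker H_i^\top$ has an $m\times h$ basis matrix $U_i$ whose bottom block is $I_h$. The elements of $\mathcal N_H$ are the matrices $U_2CU_1^\top$ with $C\in\mathbb R^{h\times h}$, and the lower right block of such a matrix is $C$. Therefore $\mathbb R^{m\times m}=\mathcal B\oplus\mathcal N_H$.

Let $\Pi_H$ be the projection onto $\mathcal B$ along $\mathcal N_H$. Replacing $Y$ by $\Pi_HY$ changes neither $YH_1$ nor $Y^\top H_2$. So $(P_+G,P_-G)$ is a function, not depending on $W$, of
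$$(H,\xi),\qquad \xi=\Pi_H(2Y/\gamma).$$

Fix $\rho$ and let $\gamma\to0$. The conditional law of $H$ tends to the standard Gaussian law in total variation, uniformly in $\beta$. At a cost of $o(1)$, we may thus take $H$ to be standard Gaussian and independent of $\beta$.

The map $Z\mapsto Y$ is analytic near zero, with $Y=Z/2+O(\|Z\|^3)$. For fixed $H$, the map $\beta\mapsto\xi$ therefore converges in $C^1$, on the closed ball, to the translation $\beta\mapsto\beta+\Pi_H\bar W$. It is eventually injective, its Jacobian tends uniformly to 1, and its image lies in a shrinking neighborhood of the translated ball. By change of variables, the conditional law of $\xi$ converges in total variation to that of $\beta+\Pi_H\bar W$. Dominated convergence gives the same conclusion jointly with $H$.

Finally, as $\rho\to\infty$, a fixed translation changes the uniform law on the ball by $o(1)$ in total variation. By dominated convergence again, the distance between the laws of $(H,\beta+\Pi_H\bar W)$ and $(H,\beta)$ tends to zero. The latter law does not depend on $W$. There are finitely many $W$, so we can choose first $\rho$ and then $\gamma$ to serve all of them. □

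*Proof of Theorem 2.* Take $I_1=\{k+1,\dots,m\}$ and $I_2=\{m+k+1,\dots,2m\}$. Property 1 holds by construction. Property 2 follows from Lemmas 7 and 8, since a common randomized procedure cannot increase total variation distance. □

*Proof of Theorem 1(ii).* The upper bound is Lemma 6. Suppose that $d\ge2N(a+b)+2$. Apply Theorem 2 with $h=1$ and $\eta=1/4$, adding independent white noise series to reach dimension $d$. All these systems lie in $\mathcal C_d(L,F)$.

If $W$ is a fair bit, every method finds it with probability at most $3/4$, for every $T$. A consistent method would find it with probability tending to 1, by dominated convergence over the random system. So consistency requires $d\le2N(a+b)+1$. □

### 6.2 Scope of the Lower Bound

**Sample size.** Take $W$ uniform in Theorem 2. At every $T$, every method gets each of its $h^2$ entries right with probability at most $1/2+\eta$. If $N=o(d)$, then $h^2=(1/4-o(1))d^2$. These entries also decide edges of the summary graph, so that graph cannot be learned either.

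**Individual time lags.** Let $F=L$ and $\ell\in L$. The edges at lag $\ell$ can be learned from one trajectory in every dimension if and only if no $\ell'\in L$ has $\ell+\ell'\in L$. Sufficiency follows from Eq. (2) and Lemma 1, and necessity from Theorem 2. For the usual choice $L=\{1,\dots,\tau\}$, only the maximum lag is always learnable.

**Signal strength.** The number $\gamma$ does not depend on $c$. Large $c$ makes the undetectable coefficients as large as we wish. Small $c$ puts all eigenvalues arbitrarily near the unit circle, since they solve $\lambda^{a+b}=1\pm c(\lambda^a+\lambda^b)$.

**Self-edges.** CDiT excludes self-edges with lag above 1. This does not remove the obstruction. Let $\Omega$ be the cyclic permutation matrix of order $a+b+1$, and replace $A_\ell$ by $A_\ell\otimes\Omega^\ell$. The new system has no self-edges. Multiplying its state at time $t$ by $I\otimes\Omega^{-t}$ turns it into $a+b+1$ independent copies of (5). Theorem 2, with $N(a+b+1)$ in place of $N$, still gives a lower bound linear in the dimension.

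**Faithfulness.** For almost every $c$, almost every system drawn from $\pi_W$ has the following property: the ends $u\to v$ of an edge are dependent given any set of other variables no later than $v$. An oracle method that conditions only on the past therefore never discards a true edge.

To prove this, let $T$ be the time of $v$, and fix $R$ and the conditioning set. The conditional covariance of $u$ and $v$ is a rational function of $c$. At $c=0$, the process consists of independent random walks, one for each sub-series and residue modulo $a+b$. If the edge has lag $a+b$, its ends are consecutive in one walk, and their conditional covariance is positive.

Otherwise $u$ and $v$ are the last points of two different walks. Eq. (6) involves only last points of walks. So the derivative of the conditional covariance at $c=0$ is the product of the two conditional variances and the coefficient of $uv$ in $Q_R$. That coefficient is a positive multiple of the nonzero entry of $R$ defining the edge. In both cases the rational function is not identically zero. There are countably many such statements, and Fubini's theorem gives the claim.

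**Exceptional parameters.** The systems (5) form a null set of parameters. They are also not fully faithful: their symbol is a scalar multiple of $I$, so conditioning on the future produces extra independences. For each fixed $T$, however, continuity preserves Property 2 of Theorem 2, with $2\eta$, under sufficiently small random perturbations of the nonzero coefficients. Discarding a null set of parameters for each graph therefore cannot give a uniform sample size guarantee.

## 7 Conclusion

For linear Gaussian time series, causal stationarity lets time replace replication in every dimension exactly when the allowed feedback lags are sum-free. In particular, one trajectory suffices for all acyclic summary graphs, whatever their lags and coefficients. A single relation $a+b\in F$ among feedback lags raises the requirement to $\Theta(d)$ trajectories. The lower bound carries over to every model class containing these systems, including nonparametric ones. It remains open whether Alg. 1 can be replaced by a polynomial-time method, and whether full faithfulness restores pointwise consistency for all lag sets.
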